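\documentclass[11pt,oneside,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\title{Screening Bounded Moment Inequalities for the Information Projection: Lower Bounds, Sharp Rates, and the Constant $\pi^2/8$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tabri's approximation scheme for the information projection is made faster by discarding the moment inequalities that the reference distribution satisfies strictly. We show that this screening step can change the solution. We then determine how much is recovered by repeating it, with each round restoring every inequality that the current projection violates. For moment functions bounded by one and a dual solution of total mass at most a fixed $\alpha$, the worst-case error in the optimal value after $k$ rounds is $(\pi^2/8+o(1))\,\alpha^2/k^3$, with no restriction on the number of inequalities. The lower bound comes from finite models that satisfy all the assumptions of the original scheme. For $\alpha\le1$, if the moment functions can be partitioned into $n$ sets of $L_1$-diameter $O(n^{-\beta})$, the worst-case exponent is exactly $3+\beta$, and for two marginal stochastic order constraints the worst-case error has order $\alpha^2/k^4$. In contrast, for a random interval on a finite grid with a strictly positive feasible distribution, three rounds on the half-line inequalities always suffice and may be needed.
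\end{abstract}
OR/MS Subject Classification: (i) Probability: entropy and stochastic orders; (ii) Programming: infinite-dimensional problems and worst-case analysis.

\section{Introduction}

Let $Q$ be a probability distribution (PD) and $\V$ a possibly infinite set of moment functions. Write $Pv=\int v\,dP$, and let $D(P\|Q)$ denote relative entropy. The $I$-projection $P_Q$ is the solution of
\begin{equation}\label{eq:primal}
\text{minimize}\quad D(P\|Q)\qquad\text{subject to}\quad Pv\ge0\quad\forall v\in\V.
\end{equation}
Stochastic dominance restrictions and Artstein's inequalities for censored data~\cite{Artstein} both have this form. Tabri~\cite{Tabri} represents the dual variable as an integral $\int_\V v\,d\xi(v)$ and approximates it by Riemann sums over a partition of $\V$.

The resulting finite programs are large. To shrink them, Tabri proposes a modified scheme that keeps only the functions with $Qv\le0$. We call this step \emph{screening}. In one of his experiments it cuts the running time from 27 hours to about a minute. It rests on Lemma~A.3 of~\cite{Tabri}, according to which every inequality that binds at $P_Q$ survives the screen. The paper closes by asking how to improve the modified scheme further.

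That lemma is false in general, and Section~\ref{sec:illus} gives a five-point counterexample. The natural repair is to screen again at the solution just obtained, restore the inequalities it violates, and repeat. This is constraint generation~\cite{BF,Kelley} with \emph{all} violated constraints added in each round. We ask how good the repair is. Suppose that $|v|\le1$ and that the dual problem has a solution $\xi$ of total mass at most $\alpha$. Let $g_k$ be the error in the optimal value after $k$ rounds. We prove the following.
\begin{enumerate}
\item[(i)] For fixed $\alpha$, the worst case of $g_k$ is $(\pi^2/8+o(1))\,\alpha^2/k^3$. The lower bound holds within the assumptions of~\cite{Tabri}, so under those assumptions no fixed number of rounds is exact.
\item[(ii)] Let $\alpha\le1$. If the partitions in Tabri's scheme achieve diameter $O(n^{-\beta})$ with $n$ cells, then $g_k=O(\alpha^2k^{-3-\beta})$. The exponent is best possible for every $\beta>0$.
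\item[(iii)] Let $\alpha\le1$. For the two marginal stochastic order constraints of Bhattacharya~\cite{Bhattacharya}, which form Example~2 of~\cite{Tabri}, the worst case of $g_k$ has order $\alpha^2/k^4$.
\end{enumerate}
We also treat the other two examples of~\cite{Tabri}. With one marginal and a dual solution, one round is exact. For a random interval on a finite grid, a strictly positive feasible PD and a reformulation in terms of half-lines guarantee that three rounds are exact.

Earlier bounds on the number of rounds are of two kinds. In finite dimension, each round adds a constraint from an optimal basis, as in Clarkson~\cite{Clarkson}, so the bound grows with the dimension. Dimension-free bounds come from totally corrective boosting and greedy selection~\cite{SSZ,WLR}. They use only the most violated inequality and give errors of order $\alpha^2/k$. A cubic rate was recently established for a different problem, first-order minimization of a Euclidean-smooth function over an $\ell_1$ ball~\cite{Loginov,MR,Ouyang}, where it is known up to constant or logarithmic factors. To our knowledge, neither the sharp constant in (i) nor the exponents in (ii) and (iii) have appeared before. Section~\ref{sec:disc} makes the comparison in more detail.

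Section~\ref{sec:illus} shows the failure of one round on censored data, and Section~\ref{sec:setup} fixes notation. Section~\ref{sec:main} states and proves (i)--(iii). Section~\ref{sec:disc} discusses related work, other screening rules, and our assumptions. Section~\ref{sec:interval} returns to random intervals. The Appendix contains the supporting lemmas.

\section{Illustrative Example: Screening with Interval Censored Data}\label{sec:illus}

A process variable takes values in $\Omega=\{1,\ldots,5\}$, and its in-control distribution $Q$ is uniform. At the monitoring stage we observe only an interval $Y$ containing it:
\[
\begin{array}{c|ccccc}
Y&[1,2]&\{2\}&[2,4]&\{4\}&[4,5]\\\hline
\text{probability}&.12&.26&.24&.34&.04
\end{array}
\]
As in Section~2 of~\cite{Tabri}, we project $Q$ onto the inequalities $P(C)\le\sigma(C)$ for all intervals $C$, where $\sigma(C)=\Pr(Y\cap C\ne\emptyset)$.

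Apart from $\Omega$, the only intervals with $Q(C)\ge\sigma(C)$ are $\{1\}$ and $\{5\}$. The screened problem therefore has solution
\[
P_1=(.12,\,.28,\,.28,\,.28,\,.04).
\]
This PD is infeasible, because $\sigma(\{3\})=.24$. The mass removed from the two ends has broken an inequality that $Q$ satisfied strictly.

The same happens if the model consists only of the inequalities for $\{1\}$, $\{3\}$ and $\{5\}$. All three functions $\sigma(C)-1_C$ are then positive at the point $2$, so Assumptions~1--3 of~\cite{Tabri} hold. The $I$-projection is $(.12,.30,.24,.30,.04)$, and the inequality for $\{3\}$ binds although $Q(\{3\})<.24$. This contradicts Lemma~A.3 of that paper.

\section{Setup and Preliminaries}\label{sec:setup}

Let $\V$ consist of functions bounded by one on the probability space $(\Omega,\mathcal F,Q)$. All PDs are absolutely continuous with respect to $Q$, and lower-case letters denote their densities. We write $\|P-P'\|=\int|p-p'|\,dQ$, and $\|\cdot\|_2$ for the $L_2(Q)$-norm. We use the standard inequalities
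\begin{equation}\label{eq:standard}
\|P-P'\|^2\le2D(P\|P'),\qquad
\|\sqrt p-\sqrt{p'}\|_2^2\le D(P\|P'),\qquad
\int\frac{3(p-p')^2}{p+2p'}\,dQ\le2D(P\|P').
\end{equation}
The last follows from $x\log x-x+1\ge3(x-1)^2/(2x+4)$, the scalar inequality in the usual proof of the first; see~\cite[Section~2.4]{Tsybakov}.

Suppose that~\eqref{eq:primal} has a feasible point of finite relative entropy. For $S\subset\V$, the set $\{P:Pv\ge0\ \forall v\in S\}$ is convex and closed in variation. By Theorems~2.1 and~2.2 of Csisz\'ar~\cite{Csiszar}, it contains a unique minimizer $P(S)$ of $D(\cdot\|Q)$, and each of its elements satisfies
\[
D(P\|Q)\ge D(P\|P(S))+D(P(S)\|Q).
\]

\begin{definition}[Repeated Screening]
Set $S_0=\emptyset$ and, for $j\ge0$,
\[
P_j=P(S_j),\qquad S_{j+1}=S_j\cup\{v\in\V:P_jv\le0\},\qquad g_j=D(P_Q\|Q)-D(P_j\|Q).
\]
\end{definition}

Thus $P_0=Q$, and $P_1$ solves the problem that Tabri's modified scheme discretizes. Csisz\'ar's inequality gives
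\begin{equation}\label{eq:pyth}
D(P_l\|P_j)\le g_j-g_l\quad(j\le l),\qquad D(P_Q\|P_j)\le g_j.
\end{equation}
Put $\tilde p_j=(2p_j+p_{j+1})/3$ and $u_j=(p_{j+1}-p_j)/\sqrt{\tilde p_j}$, with $0/0=0$. By~\eqref{eq:standard} and~\eqref{eq:pyth},
\begin{equation}\label{eq:u}
\|u_j\|_2^2\le2(g_j-g_{j+1}).
\end{equation}

Finally, if $dP'/dQ\propto e^{y}$ with $y$ bounded and $P'y=0$, then every PD $P$ satisfies
\begin{equation}\label{eq:identity}
D(P\|Q)=D(P\|P')+Py+D(P'\|Q).
\end{equation}
Hence such a $P'$ equals $P(S)$ whenever it is feasible for $S$ and $y$ is a nonnegative combination, or integral, of elements of $S$.

\section{Main Results}\label{sec:main}

A \emph{model} is a pair $(Q,\V)$. We impose two conditions, the second of which depends on a number $\alpha>0$.

\begin{assumption}\label{as:bounded}
$\V$ is a precompact subset of $L_1(Q)$, and $|v|\le1$ for all $v\in\V$.
\end{assumption}

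\begin{assumption}\label{as:dual}
There is a positive Borel measure $\xi$ on $\V$ with $\xi(\V)\le\alpha$ such that $y_0=\int_\V v\,d\xi(v)$ and $p_Q=e^{y_0}/Qe^{y_0}$ satisfy $P_Qy_0=0$ and $P_Qv\ge0$ for all $v\in\V$.
\end{assumption}

The integral is the weak integral used in~\cite{Tabri}. Because $\V$ is uniformly bounded, truncation shows that $v\mapsto Pv$ is continuous on $\V$ and commutes with such integrals, for every $P\ll Q$. By~\eqref{eq:identity}, the PD $P_Q$ in Assumption~\ref{as:dual} solves~\eqref{eq:primal}. Section~\ref{sec:verify} gives a simple sufficient condition for this assumption.

Let $\mathcal E_k(\alpha)$ be the supremum of $g_k$ over all models that satisfy both assumptions.

\begin{theorem}[Sharp Constant]\label{thm:constant}
For every $\alpha>0$ and $k\ge1$ we have $\mathcal E_k(\alpha)\le2\alpha^2/k^3$, and
\[
\lim_{k\to\infty}k^3\,\mathcal E_k(\alpha)=\frac{\pi^2}{8}\,\alpha^2.
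\]
The limit is unchanged if the supremum is restricted to models in which $\Omega$ and $\V$ are finite and all $v\in\V$ are positive at a common atom of $Q$. Such models satisfy Assumptions~1--3 of~\cite{Tabri}.
\end{theorem}

\begin{proof}
The first bound is in Lemma~\ref{lem:basic}. We prove the two halves of the limit separately.

\medskip\noindent{\bf Part 1: upper bound.}
Let $w_j=\xi\{v:P_jv<0\}$. By Lemma~\ref{lem:basic}, $\sum_jw_j\le\alpha$, and $g_j\le w_j\|R-P_j\|$ for every mixture $R$ of the other iterates. We choose a mixture of both earlier and later iterates.

Fix an integer $H\ge1$ and $\eta\in(0,1)$. Since $\pi^2/8>1$, we may assume that $g_k\ge\alpha^2/k^3$. Then $g_1/g_k\le2k^3$, and so
\[
\sum_{H<j\le k-H}\log(g_{j-H}/g_{j+H})\le2H\log(2k^3).
\]
Therefore the set
\[
J=\{j:H<j\le k-H,\ g_{j-H}\le(1+\eta)g_{j+H}\}
\]
has $k-O(\log k)$ elements, where the constant depends only on $H$ and $\eta$.

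Take $\rho_m$, $b_r$ and $c_H$ from Lemma~\ref{lem:filter}. For $j\in J$ let $R_j=\sum_m\rho_mP_{j+m}$ and $\Delta=g_{j-H}-g_{j+H}\le\eta g_j$. The density of $R_j-P_j$ is
\[
\sum_{r=-H}^{H-1}b_r(p_{j+r+1}-p_{j+r})
=\sqrt{p_j}\sum_rb_ru_{j+r}+\sum_rb_ru_{j+r}\big(\sqrt{\tilde p_{j+r}}-\sqrt{p_j}\big).
\]
By~\eqref{eq:u} and $|b_r|\le1/2$, we have $\sum_r|b_r|\,\|u_{j+r}\|_2\le\sqrt{H\Delta}$. Since $\tilde p_i$ lies between $p_i$ and $p_{i+1}$,
\[
\big\|\sqrt{\tilde p_{j+r}}-\sqrt{p_j}\big\|_2\le\sum_{i=j-H}^{j+H-1}\big\|\sqrt{p_{i+1}}-\sqrt{p_i}\big\|_2\le\sqrt{2H\Delta}.
\]
The Cauchy--Schwarz inequality now yields $\|R_j-P_j\|\le\|\sum_rb_ru_{j+r}\|_2+2H\eta g_j$.

Put $x_i=u_i/g_i$ for $1\le i<k$, and $x_i=0$ otherwise. Then
\[
\sum_i\|x_i\|_2^2\le2\sum_{i=1}^{k-1}\frac{g_i-g_{i+1}}{g_ig_{i+1}}\le\frac2{g_k}.
\]
For $j\in J$ and $|r|\le H$ we have $|g_{j+r}/g_j-1|\le\eta$. Hence
\[
\frac1{w_j}\le\frac{\|R_j-P_j\|}{g_j}\le\Big\|\sum_rb_rx_{j+r}\Big\|_2+\eta\sum_r|b_r|\,\|x_{j+r}\|_2+2H\eta.
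\]
Take the $\ell_2$-norm over $j\in J$. Using Jensen's inequality on the left, and Lemma~\ref{lem:filter} with $\sum_r|b_r|\le H$ on the right, we obtain
\[
\frac{|J|^{3/2}}{\alpha}\le(c_H+H\eta)\sqrt{\frac2{g_k}}+2H\eta\sqrt k.
\]
Thus $\limsup_kk^3\mathcal E_k(\alpha)\le2(c_H+H\eta)^2\alpha^2$. Let $\eta\downarrow0$ and then $H\to\infty$. Since $c_H\to\pi/4$, the upper bound follows.

\medskip\noindent{\bf Part 2: lower bound.}
Fix $0<\tau<\pi^2/8$ and $0<\alpha'<\alpha$. We first prescribe PDs $P_1,\ldots,P_k$ and then build a model whose iterates they are. Throughout, $k$ is large, and the $o(\cdot)$ terms are uniform in all other indices.

\emph{Step 1: the iterates.}
Take the signs $\eps_1,\ldots,\eps_k$ and the variables $z_1,\ldots,z_k$ of Lemma~\ref{lem:signs}, and an independent symmetric sign $\eps_0$. Let $P_*$ be the law of $(\eps_0,\ldots,\eps_k)$, let $\Omega$ be its support, and let $\|\cdot\|_*$ be the $L_2(P_*)$-norm. Set
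\[
w=\frac{\alpha'}k,\qquad t_j=\frac{\tau w}{j+\sqrt k},\qquad\hat g_j=wt_j\qquad(1\le j\le k).
\]
For $0\le s\le2t_j$, Lemma~\ref{lem:signs}(c) gives $|sz_j|=O(k^{-1/2})$. So $1-sz_j$ is a positive $P_*$-density, and its relative entropy $d_j(s)$ with respect to $P_*$ satisfies
\[
d_j(s)\le s^2\|z_j\|_*^2=O\big(\hat g_jk^{-1/2}\log k\big).
\]
By the intermediate value theorem, there is $s_j\in[t_j,2t_j]$ with
\begin{equation}\label{eq:sj}
ws_j-d_j(s_j)=\hat g_j.
\end{equation}
Moreover, $s_j-t_j=O(t_jk^{-1/2}\log k)$, so that $\|(s_j-t_j)z_j\|_*=o(t_j)$. Define $P_j$ by $dP_j/dP_*=1-s_jz_j$.

Let $j<l$ and $m=l-j$. The definition of $t_j$ gives
\[
t_l^2\le t_jt_l,\qquad(t_j-t_l)^2\le mt_jt_l/\sqrt k,\qquad t_j^2\le2mt_jt_l,\qquad\hat g_j-\hat g_l=mt_jt_l/\tau.
\]
By parts (b) and (c) of Lemma~\ref{lem:signs},
\[
\|s_jz_j-s_lz_l\|_*\le t_l\|z_j-z_l\|_*+(t_j-t_l)\|z_j\|_*+o(t_j)\le\Big(\frac4\pi+o(1)\Big)\sqrt{mt_jt_l}.
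\]
All the densities are uniformly $1+o(1)$. By Taylor's theorem, the relative entropy between two of them is therefore at most $1/2+o(1)$ times their squared $L_2(P_*)$-distance. As $8/\pi^2<1/\tau$, we conclude that for large $k$
\begin{equation}\label{eq:strict}
D(P_l\|P_j)<\hat g_j-\hat g_l\quad(1\le j<l\le k),\qquad D(P_*\|P_j)<\hat g_j\quad(1\le j\le k).
\end{equation}

\emph{Step 2: the reference PD and the binding inequalities.}
Let $c=k^{-1/3}$ and $\kappa=k^{-2}$. Put
\[
y_0=c\,\eps_0+w\sum_{i=1}^k\eps_i,\qquad\frac{dQ}{dP_*}\propto e^{-y_0},\qquad P_0=Q.
\]
By Lemma~\ref{lem:signs}(a), $P_j\eps_i=-s_j1[i=j]$ for $j\ge1$. Also $P_*y_0=0$. Hence~\eqref{eq:identity} and~\eqref{eq:sj} give
\begin{equation}\label{eq:gaps}
D(P_*\|Q)-D(P_j\|Q)=\hat g_j\qquad(1\le j\le k).
\end{equation}
Define
\[
v_0=\eps_0,\qquad v_i=\eps_i-c\,\eps_0-\kappa\sum_{1\le l<i}\eps_l\quad(1\le i\le k).
\]
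Then $Qv_0=-\tanh c<0$. For $i\ge1$, Lemma~\ref{lem:signs}(d) gives $Qv_i\ge c\tanh c-w>0$. Thus, for $0\le i,j\le k$,
\begin{equation}\label{eq:pattern}
P_jv_i>0\quad(j<i),\qquad P_iv_i<0,\qquad P_jv_i=0\quad(j>i),\qquad P_*v_i=0.
\end{equation}
Comparing coefficients shows that $y_0=\sum_{i=0}^k\lambda_iv_i$, where
\[
\lambda_i=w(1+\kappa)^{k-i}\quad(i\ge1),\qquad\lambda_0=c\Big(1+\sum_{i\ge1}\lambda_i\Big).
\]
Since $|v_i|\le1+c+1/k$, we have $\sum_i\lambda_i\|v_i\|_\infty\le\alpha'+o(1)<\alpha$.

\emph{Step 3: inequalities that force the iterates.}
For $1\le j\le k$ let $\ell_j=\log(dP_j/dQ)-D(P_j\|Q)$. Every PD $P$ satisfies
\begin{equation}\label{eq:ell}
P\ell_j=D(P\|Q)-D(P_j\|Q)-D(P\|P_j).
\end{equation}
By~\eqref{eq:strict}, \eqref{eq:gaps} and $P_1\ne Q$,
\[
P_{j-1}\ell_j<0,\qquad P_j\ell_j=0,\qquad P_l\ell_j>0\quad(l>j),\qquad P_*\ell_j>0.
\]
Set $a_j=\ell_j-\sum_{i=0}^{j-2}c_{ij}v_i$, with coefficients $c_{ij}\ge0$ to be chosen. By~\eqref{eq:pattern}, $a_j$ and $\ell_j$ have the same mean under $P_*$ and under $P_l$ for $l\ge j-1$. For $l\le j-2$,
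\[
P_la_j=P_l\ell_j+c_{lj}|P_lv_l|-\sum_{l<i\le j-2}c_{ij}P_lv_i.
\]
Choosing $c_{j-2,j},c_{j-3,j},\ldots,c_{0j}$ large enough, in that order, makes all these means positive.

Let $\V$ consist of $v_0,\ldots,v_k,a_1,\ldots,a_k$, each divided by its supremum norm. We omit these positive factors from the notation. Both assumptions hold, with $P_Q=P_*$. We claim that, for $0\le j\le k$,
\[
S_j=\{v_0,\ldots,v_{j-1},a_1,\ldots,a_j\}\qquad\text{and}\qquad P(S_j)=P_j.
\]
This is clear for $j=0$. Suppose it holds for some $j<k$. Among the functions outside $S_j$, the two functions $v_j$ and $a_{j+1}$ have negative $P_j$-mean, and all others have positive $P_j$-mean. This identifies $S_{j+1}$. The PD $P_{j+1}$ is feasible for $S_{j+1}$. Any feasible $P$ has $P\ell_{j+1}\ge0$, because $\ell_{j+1}$ is a nonnegative combination of elements of $S_{j+1}$. So~\eqref{eq:ell} gives $P(S_{j+1})=P_{j+1}$, which proves the claim. It follows that
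\[
g_k=\hat g_k=\frac{\tau\alpha'^2}{k^2(k+\sqrt k)}.
\]
As $\tau$ and $\alpha'$ were arbitrary, the lower bound follows.

\emph{Step 4: a strictly feasible atom.}
Fix $k$. Add a point $\dagger$ at which all $v\in\V$ equal $1$, and replace $Q$ by $Q^\epsilon=(1-\epsilon)Q+\epsilon\delta_\dagger$. For each $S$, the new projection $P^\epsilon(S)$ satisfies
\[
D(P^\epsilon(S)\|Q^\epsilon)\le D(P(S)\|Q)-\log(1-\epsilon).
\]
Relative entropy is jointly lower semicontinuous on a finite simplex. Hence $P^\epsilon(S)\to P(S)$ as $\epsilon\downarrow0$, and the optimal values converge. All the signs that determined $S_1,\ldots,S_k$ were strict, so these sets are unchanged for small $\epsilon$, and the new gap tends to $\hat g_k$.

The new model has a dual solution by Section~\ref{sec:verify}. For small $\epsilon$ it puts no mass on the $a_j$, since $P_*a_j>0$. The functions $1,v_0,\ldots,v_k$ are linearly independent on the original $\Omega$, and $\log(dP^\epsilon(\V)/dQ^\epsilon)$ converges there to $\log(dP_*/dQ)$. Therefore the remaining multipliers converge to the original ones, and their sum is below $\alpha$ for small $\epsilon$.
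\end{proof}

Theorem~\ref{thm:constant} places no quantitative restriction on the size of $\V$. The next result shows what is gained when the partitions of the approximation scheme grow polynomially.

\begin{theorem}[Rates from Partitions]\label{thm:partition}
Let $\beta>0$, $K\ge2$ and $0<\alpha\le1$. There are constants $C_\beta,c_\beta>0$, depending only on $\beta$, for which the following statements hold.
\begin{enumerate}
\item Suppose that Assumptions~\ref{as:bounded} and~\ref{as:dual} hold and that, for each $n\ge1$, $\V$ has a Borel partition into at most $n$ sets of $L_1(Q)$-diameter at most $Kn^{-\beta}$. Then $g_k\le C_\beta K\alpha^2k^{-3-\beta}$ for all $k\ge1$.
\item For every sufficiently large $k$, some model satisfying these conditions with $K=2$ has $g_k\ge c_\beta\alpha^2k^{-3-\beta}$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf Part 1.}
Let $k$ be a multiple of $16$, and suppose that $g=g_{2k}>0$. Put $\V_i=\{v:P_iv<0\}$, $w_i=\xi(\V_i)$ and $f_i=\int_{\V_i}v\,d\xi(v)$. The sets $\V_i$ are disjoint by Lemma~\ref{lem:basic}. Among the $k/2$ pairs $\{j,j+1\}$ with $j=k,k+2,\ldots,2k-2$, we can therefore choose $m=k/4$ pairs with $w_j+w_{j+1}\le4\alpha/k$. Let $I$ be their union, and let $I'$ be the set of their smaller elements.

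Consider the matrix $N_{ij}=-P_jf_i$, for $i,j\in I$. Its off-diagonal entries are nonpositive. Since $P_jv\ge0$ outside $\V_j$, identity~\eqref{eq:identity} gives
\[
\sum_{i\in I}N_{ij}\ge-P_jy_0\ge g_j\ge g.
\]
So $N$ is column diagonally dominant, and $|Nx|_1\ge g|x|_1$ for all $x$. Each column of $N^{-1}$ thus has Euclidean norm at most $1/g$, and the squared Frobenius norm of $N^{-1}$ is at most $2m/g^2$. It follows that at most $m/2$ singular values of $N$ are below $g/2$.

Take a partition with $n=m/4$, and write $\epsilon=Kn^{-\beta}$. Choose one element from each cell, and let $v'$ be the one chosen from the cell of $v$. Define
\[
h_i=\int_{\V_i}(v-v')\,d\xi(v),\qquad M_{ij}=(P_{j+1}-P_j)h_i\qquad(i\in I,\ j\in I').
\]
Let $T$ be the matrix with columns $\mathbf e_j-\mathbf e_{j+1}$, $j\in I'$, so that $|Tx|_2=\sqrt2|x|_2$. The functions $f_i-h_i$ lie in a space of dimension at most $n$, so $NT-M$ has rank at most $n$. Hence $|Mx|_2\ge(g/2)|x|_2$ on a subspace of dimension at least $m-m/2-n=k/16$. The sum $\|M\|_{\rm nuc}$ of the singular values of $M$ therefore satisfies
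\begin{equation}\label{eq:nuclow}
\|M\|_{\rm nuc}\ge kg/32.
\end{equation}

For a bound in the other direction, let $\bar p=\max_{j\in I}p_j$. Then $M_{ij}$ is the inner product in $L_2(Q)$ of $h_i\sqrt{\bar p}$ and $u_j\sqrt{\tilde p_j/\bar p}$, and $\tilde p_j\le\bar p$. The nuclear norm of a product is at most the product of the Hilbert--Schmidt norms. With~\eqref{eq:u}, this gives
\[
\|M\|_{\rm nuc}^2\le2g_k\sum_{i\in I}\int h_i^2\bar p\,dQ.
\]
We have $|h_i|\le2w_i$, $Q|h_i|\le\epsilon w_i$, $p_Q\le e^{2\alpha}\le e^2$, and
\[
\bar p\le2p_Q+2\sum_{j\in I}(\sqrt{p_j}-\sqrt{p_Q})^2.
\]
Hence~\eqref{eq:standard} and~\eqref{eq:pyth} give $\int h_i^2\bar p\,dQ\le4w_i^2(e^2\epsilon+kg_k)$. Also $\sum_{i\in I}w_i^2\le4\alpha^2/k$. Combining these estimates with~\eqref{eq:nuclow}, we obtain
\[
g_{2k}^2\le2^{15}\alpha^2k^{-3}\big(e^2K(16/k)^\beta+kg_k\big)g_k,
\]
which is also true when $g_{2k}=0$.

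Write $\nu_k=g_kk^{3+\beta}/(K\alpha^2)$. The last display implies $\nu_{2k}^2\le C(\nu_k+k^{-2}\nu_k^2)$, where $C$ depends only on $\beta$. Once $k^2\ge2C$, this gives $\nu_{2k}\le\max\{\nu_k,2C\}$. Lemma~\ref{lem:basic} gives $\nu_k\le k^\beta$ for the initial values. So $\nu_k$ is bounded along powers of two by a constant depending only on $\beta$. Monotonicity of $g_k$ covers the remaining $k$.

\medskip\noindent{\bf Part 2.}
For large $k$, the proof of Theorem~\ref{thm:constant} provides a model with $2k+1$ moment functions and $g_k\ge\alpha^2/k^3$. Add a point $\circ$ at which they all vanish. Replace $Q$ by $\zeta Q+(1-\zeta)\delta_\circ$, where $\zeta=(2k+1)^{-\beta}$. The diameter of $\V$ is now at most $2\zeta$. So the partition condition holds with $K=2$: use one cell if $n<2k+1$ and singletons otherwise.

By the chain rule for relative entropy, the new projection onto $S$ is a nontrivial mixture of $P(S)$ and $\delta_\circ$. Its value is $\Phi(D(P(S)\|Q))$, where $\Phi(x)=-\log(1-\zeta+\zeta e^{-x})$. The sets $S_j$ and the dual solution are unchanged. All the original values lie in $[0,\alpha]\subset[0,1]$, where $\Phi'\ge\zeta/e$. The new gap is therefore at least $\zeta\alpha^2/(ek^3)$.
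\end{proof}

The lower bounds so far use moment functions designed for the purpose. Our last theorem shows that the rate of Theorem~\ref{thm:partition} is attained by a standard family. Let $Q$ be a PD on $\mathbb R^2$, let $G_1$ and $G_2$ be distribution functions, and put
\begin{equation}\label{eq:marginal}
\V=\{G_i(\gamma)-1[x_i\le\gamma]:\gamma\in\mathbb R,\ i=1,2\}.
\end{equation}

\begin{theorem}[Two Marginal Stochastic Orders]\label{thm:marginal}
Let $0<\alpha\le1$ and $k\ge1$.
\begin{enumerate}
\item Every model~\eqref{eq:marginal} satisfying Assumption~\ref{as:dual} has $g_k\le C\alpha^2/k^4$, where $C$ is an absolute constant.
\item Some such model, with $Q$ supported on $8k+4$ points, has $g_k\ge D(P_Q\|P_k)\ge10^{-6}\alpha^2/k^4$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf Part 1.}
For fixed $i$, the $L_1(Q)$-distance between two moment functions is at most the corresponding increment of $\gamma\mapsto G_i(\gamma)+Q(x_i\le\gamma)$. This map takes values in $[0,2]$. For $n\ge2$, dividing that range into $\lfloor n/2\rfloor$ equal parts for each $i$ gives cells of diameter at most $8/n$. So Theorem~\ref{thm:partition} applies with $\beta=1$ and $K=8$.

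\medskip\noindent{\bf Part 2.}
We construct a model in which the rounds after the first perform isotonic regression, pooling one coordinate at a time.

\emph{Step 1: the constraints.}
Let $n=2k+1$. There are $2n$ groups $t=1,\ldots,2n$, each consisting of a low point and a high point. The low point has $x_1=\max\{t,2\}$, and the high point has $x_1=\min\{t+2,2n+1\}$. For both, $x_2$ is the position of $t$ in the list
\begin{equation}\label{eq:list}
2n,\ 2n-2,\ \ldots,\ 2,\ 2n-1,\ 2n-3,\ \ldots,\ 1.
\end{equation}
Let $P_*$ be uniform on these $4n$ points, and let $G_1,G_2$ be its marginal distribution functions. Ignoring the zero function, the inequalities are
\begin{align*}
A_s&:\ P(x_1\le s)\le P_*(x_1\le s)\qquad(2\le s\le2n),\\
B_s&:\ P(x_2\le s)\le P_*(x_2\le s)\qquad(1\le s<2n).
\end{align*}
Describe a positive PD by its group masses $m_t/(2n)$ and the log-odds $r_t$ of the low point within group $t$. With $\theta(r)=1/(1+e^{-r})$,
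\begin{equation}\label{eq:As}
2n\,(P-P_*)(x_1\le s)=\sum_{t\le s-2}(m_t-1)+\big[m_{s-1}\theta(r_{s-1})+m_s\theta(r_s)-1\big].
\end{equation}
For $z\in\mathbb R^n$, let $P[z]$ be the PD with $m_t=1$, $r_{2i}=z_i$ and $r_{2i-1}=-z_i$. It satisfies all $B_s$ and all $A_{2i}$ with equality. For $s=2i+1$, the expression~\eqref{eq:As} has the sign of $z_i-z_{i+1}$.

\emph{Step 2: the reference PD.}
Put $\delta=\alpha/5$, $W=\delta/n$, and
\[
q_1=\frac W2,\qquad q_i=-\frac{W(n-i)}{(n-1)(n-2)}\quad(2\le i\le n).
\]
Then $|q_i|\le W/2$ and $q_2<\cdots<q_n=0$. The running means
\[
\bar q_j=\frac1j\sum_{i\le j}q_i=\frac W{2j}\cdot\frac{(n-j)(n-j-1)}{(n-1)(n-2)}
\]
are nonnegative and nonincreasing, and $\bar q_n=0$. Define $Q$ by
\[
m_t=1+(-1)^t\delta,\qquad r_{2i}=W+q_i,\qquad r_{2i-1}=W-q_i.
\]

\emph{Step 3: the projections.}
For $1\le j\le n$, let $T_j$ consist of all $B_s$, all $A_{2i}$, and the $A_{2i+1}$ with $i<j$. Let $z^j=(\bar q_j,\ldots,\bar q_j,q_{j+1},\ldots,q_n)$. We claim that $P(T_j)=P[z^j]$. This PD satisfies every inequality of $T_j$ with equality, so by~\eqref{eq:identity} it suffices to exhibit nonnegative multipliers.

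For $0\le i\le n$ set $\mu_i=2\sum_{l\le i}(q_l-z^j_l)$. This equals $2i(\bar q_i-\bar q_j)\in[0,W]$ for $1\le i<j$, and it vanishes otherwise. Define
\[
\lambda_{2i+1}=\mu_i\quad(0\le i\le n),\qquad\lambda_{2i}=W-\frac{\mu_{i-1}+\mu_i}2\quad(1\le i\le n),\qquad\varphi(x)=\sum_{s<x}\lambda_s.
\]
The $\lambda_s$ are nonnegative, vanish unless $A_s\in T_j$, and sum to $nW=\delta$.

Multiplying $Q$ by $e^{\varphi(x_1)}$ lowers $r_t$ by $\lambda_t+\lambda_{t+1}$. Since $(\mu_i-\mu_{i-1})/2=q_i-z_i^j$, the new log-odds are $r_{2i}=z_i^j$ and $r_{2i-1}=-z_i^j$. The mass of group $t$ is multiplied by $e^{\chi_t}$ for some $\chi_t\in[\varphi(t),\varphi(t+2)]\subset[0,\delta]$. Thus, on group $t$,
\[
\log\frac{dP[z^j]}{dQ}=\varphi(x_1)+\psi_t,\qquad\psi_t=-\log\big(1+(-1)^t\delta\big)-\chi_t.
\]
We have $\chi_t\le\chi_{t+2}$. Also $\psi_t\le0$ for even $t$ and $\psi_t\ge0$ for odd $t$. So $\psi_t$ is nondecreasing along the list~\eqref{eq:list}, and its increments are nonnegative multipliers for the $B_s$. This proves the claim.

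These increments sum to at most $\delta+\log\frac{1+\delta}{1-\delta}\le4\delta$. Taking $j=n$ shows that $P_Q=P[0]=P_*$, and that Assumption~\ref{as:dual} holds with total mass at most $5\delta=\alpha$.

\emph{Step 4: the rounds.}
The heavier groups come first in~\eqref{eq:list}, so $Q$ violates every $B_s$. Under $Q$ we have $m_{s-1}+m_s=2$ and $1/2<\theta(r_t)\le1/2+3W/8$. The bracket in~\eqref{eq:As} therefore lies in $(0,\delta)$. The sum preceding it is $0$ for even $s$ and $-\delta$ for odd $s$. Hence $S_1=T_1$.

For $j\le n-2$, the PD $P[z^j]$ violates $A_{2j+1}$, because $\bar q_j>0\ge q_{j+1}$. It satisfies $A_{2i+1}$ strictly for $i>j$, because $q_i<q_{i+1}$. By induction, $P_k=P[z^k]$. Finally, $\bar q_k\ge W/(8k)=\alpha/(40nk)$, and $\log\cosh(x/2)\ge x^2/16$ for $|x|\le1$. Since $n\le3k$,
\[
g_k\ge D(P_*\|P_k)=\frac1n\sum_{i=1}^n\log\cosh\frac{z_i^k}2\ge\frac{k\,\bar q_k^2}{16n}\ge\frac{\alpha^2}{25600\,n^3k}\ge\frac{\alpha^2}{10^6k^4}.\qedhere
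\]
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Theorem~\ref{thm:constant}}

The origin of the constant can be explained informally by Kolmogorov's interpolation formula~\cite{Kolmogorov}. An inequality is violated by at most one iterate, so its violation is limited by how well that iterate can be interpolated from the others. Consider a sequence in a Hilbert space with stationary unit increments of spectral density $f$. The squared interpolation error is $(\int|1-e^{\ii\theta}|^2/f)^{-1}$, with the integral taken against $d\theta/2\pi$. By Cauchy--Schwarz this is at most $(\pi/4)^2$, with equality when $f$ is proportional to $|\sin(\theta/2)|$.

The nonconstant Fourier coefficients of $|\sin(\theta/2)|$ are all negative, and both halves of the proof use this fact. It makes the best interpolant a mixture of PDs (Lemma~\ref{lem:filter}). It also allows the extremal covariance to be realized by $\pm1$-valued functions (Lemma~\ref{lem:signs}), so that the restriction $|v|\le1$ costs nothing in the constant.

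Combining Csisz\'ar's inequality with Pinsker's inequality to count rounds is the method of Warmuth, Liao and R\"atsch~\cite{WLR}. The additional input in Lemma~\ref{lem:basic} is that different rounds use disjoint parts of the dual measure. The gain from metric entropy in Theorem~\ref{thm:partition} parallels Makovoz's improvement of rates for sparse approximation~\cite{Makovoz}, although our proof uses singular values and no sampling.

The cubic rates of Ouyang~\cite{Ouyang}, Mart\'inez-Rubio et al.~\cite{MR} and Loginov et al.~\cite{Loginov} match a lower bound of Guzm\'an and Nemirovski~\cite{GN} up to constant or logarithmic factors. The power-mean step in Lemma~\ref{lem:basic} has a close counterpart in~\cite{MR}. Those results count gradient evaluations and depend on a Euclidean smoothness constant. For the dual of~\eqref{eq:primal}, that constant can grow with the number of inequalities. On the other hand, one round of screening solves an entire subproblem. The two sets of results thus answer different questions.

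\subsection{Scope of Screening}

The first example identifies models in which the original one-round rule is correct. The second shows that a cleverer choice among the violated inequalities cannot improve the exponent in Theorem~\ref{thm:constant}.

\begin{example}
Let $\Omega\subset\mathbb R^d$, let Assumptions~\ref{as:bounded} and~\ref{as:dual} hold, and let every $v\in\V$ be coordinatewise nondecreasing. Suppose that $Q$ is associated~\cite{EPW}, meaning that bounded nondecreasing functions have nonnegative covariance. This is automatic when $d=1$.

The function $y_0$ is an $L_1(Q)$-limit of uniformly bounded nondecreasing functions. Hence $\operatorname{Cov}_Q(e^{y_0},v)\ge0$, that is, $Qv\le P_Qv$. Since $P_Qv=0$ for $\xi$-almost every $v$, the measure $\xi$ is carried by $S_1$, and $P_1=P_Q$. This is the argument of Lemma~A.3 in~\cite{Tabri}, with a hypothesis that justifies the sign of the covariance. It covers Example~1 of that paper whenever a dual solution exists.
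\end{example}

\begin{example}
Consider any rule that starts from $Q$, computes one projection $P(S)$ per round, and admits a function $v$ to $S$ only if $Pv\le0$ at some earlier projection $P$. It may select and drop inequalities freely. We use a chain in the style of Nesterov~\cite{Nesterov}.

Take $q$, $z^j$ and $\mu_i$ from the proof of Theorem~\ref{thm:marginal}, now with $n=2k+3$ and $W=\alpha/n$, where $\alpha\le1$. On $\{-1,1\}^n$ let $Q(\omega)\propto\exp(\sum_iq_i\omega_i)$, and let $v_i=(\omega_{i+1}-\omega_i)/2$ for $i<n$. The multipliers $\mu_i$ show that the projection onto $\{v_1,\ldots,v_{j-1}\}$ is the product PD with parameters $z^j$. In particular, $P_Q$ is uniform, and Assumption~\ref{as:dual} holds.

A projection onto any subset of $\{v_1,\ldots,v_{j-1}\}$ preserves the law of $(\omega_{j+1},\ldots,\omega_n)$, so it gives $v_i$ a positive mean for every $i>j$. After $k$ rounds, therefore, $S\subset\{v_1,\ldots,v_k\}$. By Csisz\'ar's inequality, the error in the optimal value is at least
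\[
(k+1)\log\cosh\bar q_{k+1}\ge\frac{\alpha^2}{2304\,(k+1)^3}.
\]
This bound does not apply to working-set methods that also admit inequalities with slack, such as that of Johnson and Guestrin~\cite{JG}.
\end{example}

\subsection{Verification of Assumptions}\label{sec:verify}

Under Assumption~\ref{as:bounded}, replacing $\V$ by its closure does not change the feasible set. Suppose then that $\V$ is compact, and that every $v\in\V$ is at least $s>0$ on a set $A$ with $Q(A)>0$. Assumption~\ref{as:dual} then holds for any $\alpha\ge s^{-1}\log(1/Q(A))$.

To see this, note that $y=\int v\,d\xi$ satisfies $Qe^y\ge Q(A)e^{s\xi(\V)}$. So measures of mass above $\alpha$ do worse than $\xi=0$. The remaining $y$ form a uniformly bounded, norm-compact set~\cite[Theorems~3.20 and~3.28]{Rudin}, on which $Qe^y$ is continuous and has a minimizer $y_0$. Differentiating along $y_0+tv$ and $(1+t)y_0$ gives the two conditions in Assumption~\ref{as:dual}.

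The same $\alpha$ works for every finite subset of $\V$. Theorem~\ref{thm:constant} therefore applies to the finite programs of~\cite{Tabri}, uniformly in the partition.

Positivity on $A$ without a uniform margin, as in Assumption~1(iii) of~\cite{Tabri}, is not enough. On two equally likely points, the functions $(1/n,-1)$, $n\ge1$, force $p_Q$ to vanish at the second point. This is why we assume a dual solution explicitly.

\section{Random Interval Example}\label{sec:interval}

Let $\Omega=\{1,\ldots,n\}$, and let $Y=[\underline Y,\overline Y]$ be a random interval with endpoints in $\Omega$. Put $\overline F(s)=\Pr(\underline Y\le s)$ and $\underline F(s)=\Pr(\overline Y\le s)$. Then $\sigma([a,b])=\overline F(b)-\underline F(a-1)$. If $F$ is the distribution function of $P$, the inequalities $P(C)\le\sigma(C)$ for the half-lines $C=[1,s]$ and $C=[s+1,n]$ read
\begin{equation}\label{eq:band}
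\underline F(s)\le F(s)\le\overline F(s)\qquad(1\le s<n).
\end{equation}
By subtraction, they imply the inequalities for all other intervals. So $2(n-1)$ inequalities can replace the quadratically many used in~\cite{Tabri}, and the projection is a taut string~\cite{DK}. In this form, screening terminates after a number of rounds that does not depend on the grid.

\begin{proposition}\label{prop:three}
Suppose that $Q$ and some PD satisfying~\eqref{eq:band} have full support on $\{1,\ldots,n\}$. Then repeated screening of the inequalities~\eqref{eq:band} gives $P_3=P_Q$. There is such a model with $P_2\ne P_Q$.
\end{proposition}

The proof is in Appendix~\ref{app:three}. The model that needs all three rounds is that of Section~\ref{sec:illus}, where $\overline F=(.12,.62,.62,1,1)$ and $\underline F=(0,.38,.38,.96,1)$. Its iterates are as follows.
\[
\begin{array}{c|l|l}
j&\text{inequalities added}&P_j\\\hline
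1&F(1)\le.12,\ F(4)\ge.96&(.12,\,.28,\,.28,\,.28,\,.04)\\
2&F(3)\le.62&(.12,\,.25,\,.25,\,.34,\,.04)\\
3&F(2)\ge.38&(.12,\,.26,\,.24,\,.34,\,.04)
\end{array}
\]
The band~\eqref{eq:band} imposes two stochastic orders on a single variable. Theorem~\ref{thm:marginal} shows that a uniform bound on the number of rounds is lost when the two orders act on different variables.

\appendix

\section{Intermediate Technical Results}

\begin{lemma}\label{lem:basic}
Let Assumptions~\ref{as:bounded} and~\ref{as:dual} hold. The sets $\V_j=\{v\in\V:P_jv<0\}$ are disjoint, so their masses $w_j=\xi(\V_j)$ sum to at most $\alpha$. If $R$ is a convex combination of the $P_l$ with $l\ne j$, then $g_j\le w_j\|R-P_j\|$. Moreover, $g_k\le2\alpha^2/k^3$ for $k\ge1$.
\end{lemma}

\begin{proof}
If $v\in\V_j$, then $v\in S_l$ for all $l>j$, and so $v\notin\V_l$. This proves disjointness. It follows that $Rv\ge0$ on $\V_j$. By~\eqref{eq:identity},
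\[
g_j\le-P_jy_0\le\int_{\V_j}(-P_jv)\,d\xi\le\int_{\V_j}(R-P_j)v\,d\xi\le w_j\|R-P_j\|.
\]
Taking $R=P_{j+1}$ gives $g_j^2\le2w_j^2(g_j-g_{j+1})$. If $g_k>0$, Jensen's inequality yields
\[
\frac1{g_k}\ge\sum_{j=0}^{k-1}\frac{g_j-g_{j+1}}{g_jg_{j+1}}\ge\sum_{j=0}^{k-1}\frac1{2w_j^2}\ge\frac{k^3}{2\alpha^2}.\qedhere
\]
\end{proof}

The next two lemmas use a telescoping sum and the Fourier series of $|\sin(\theta/2)|$:
\begin{equation}\label{eq:fourier}
\sum_{m=1}^H\frac2{4m^2-1}=\frac{2H}{2H+1},\qquad
\sum_{m=1}^\infty\frac{2(1-\cos m\theta)}{4m^2-1}=\frac\pi4\,|1-e^{\ii\theta}|.
\end{equation}

\begin{lemma}\label{lem:filter}
For $H\ge1$ define
\[
\rho_m=\frac{1+1/(2H)}{4m^2-1}\quad(1\le|m|\le H),\qquad c_H=\frac\pi4\Big(1+\frac1{2H}\Big).
\]
Let $b_r=\sum_{m>r}\rho_m$ for $0\le r<H$, and $b_r=-\sum_{m\le r}\rho_m$ for $-H\le r<0$. Then $\sum_m\rho_m=1$, $|b_r|\le1/2$, and every sequence $(x_j)$ satisfies
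\begin{equation}\label{eq:parts}
\sum_m\rho_mx_{j+m}-x_j=\sum_rb_r(x_{j+r+1}-x_{j+r}).
\end{equation}
For a finitely supported sequence in a Hilbert space, $\sum_j\|\sum_rb_rx_{j+r}\|^2\le c_H^2\sum_j\|x_j\|^2$.
\end{lemma}

\begin{proof}
The first two claims follow from~\eqref{eq:fourier} and symmetry, and~\eqref{eq:parts} follows by telescoping. Substituting $x_j=e^{\ii j\theta}$ in~\eqref{eq:parts} gives
\[
|1-e^{\ii\theta}|\,\Big|\sum_rb_re^{\ii r\theta}\Big|=\sum_m\rho_m(1-\cos m\theta)\le c_H|1-e^{\ii\theta}|,
\]
because the terms of the series in~\eqref{eq:fourier} are nonnegative. Parseval's identity completes the proof.
\end{proof}

\begin{lemma}\label{lem:signs}
For $k\ge2$ there are mean-zero random variables $\eps_1,\ldots,\eps_k\in\{-1,1\}$, and linear combinations $z_1,\ldots,z_k$ of them, such that
\begin{enumerate}
\item[(a)] $\E z_j\eps_i=1[i=j]$;
\item[(b)] $\E(z_j-z_l)^2\le(16/\pi^2)\,|j-l|$;
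\item[(c)] $\E z_j^2\le(6/\pi)\log(1+\pi k/2)$ and $|z_j|\le2k$;
\item[(d)] for $w>0$ and $Z=\exp(-w\sum_{l=1}^k\eps_l)$, we have $-w\le\E[\eps_iZ]/\E Z\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw an integer $M\ge1$ with $\Pr(M=m)=2/(4m^2-1)$. Cut $\mathbb Z$ into consecutive blocks of length $2M$, with a uniformly random offset. In each block, match each integer $i$ of the first half with $i+M$. Give each matched pair the signs $(1,-1)$ or $(-1,1)$, independently and with equal probabilities. Let $\eps_i$ be the sign of $i$.

For (d), condition on the matching. Pairs contained in $\{1,\ldots,k\}$ cancel in $\sum_l\eps_l$, and the remaining signs are independent. So the conditional version of the ratio in (d) is $0$ if the partner of $i$ lies in $\{1,\ldots,k\}$, and is $-\tanh w$ otherwise. The unconditional ratio is a weighted average of these values.

The integers $i$ and $i+m$ are matched with probability $1/(4m^2-1)$. Hence the covariance matrix of $(\eps_1,\ldots,\eps_k)$ is $\Sigma_{ij}=1/(1-4(i-j)^2)$. By~\eqref{eq:fourier}, each row is diagonally dominant with margin at least $1/(2k-1)$. So $\Sigma\succeq I/(2k)$, and $|\Sigma^{-1}x|_\infty\le2k|x|_\infty$ for all $x$. Setting $z=\Sigma^{-1}\eps$ gives (a) and $|z_j|\le2k$.

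For the variances we use
\[
\E(a^\top z)^2=a^\top\Sigma^{-1}a=\sup_{x\ne0}\frac{(a^\top x)^2}{x^\top\Sigma x}.
\]
Let $\hat x(\theta)=\sum_jx_je^{\ii j\theta}$, and take integrals over $[-\pi,\pi]$ against $d\theta/2\pi$. By~\eqref{eq:fourier},
\[
x^\top\Sigma x=\frac\pi4\int|1-e^{\ii\theta}|\,|\hat x|^2.
\]
For $m=|j-l|\ge1$ we have $|1-e^{\ii m\theta}|\le m|1-e^{\ii\theta}|$ and $\int|1-e^{\ii m\theta}|=4/\pi$. Therefore
\[
(x_j-x_l)^2\le\int\frac{|1-e^{\ii m\theta}|^2}{|1-e^{\ii\theta}|}\cdot\int|1-e^{\ii\theta}|\,|\hat x|^2\le\frac{16m}{\pi^2}\,x^\top\Sigma x,
\]
which proves (b). Finally, $(\pi/4)|1-e^{\ii\theta}|\ge|\theta|/2$ and $|x|_2^2/k\le2x^\top\Sigma x$. Hence
\[
x_j^2\le\int\frac1{|\theta|/2+1/k}\cdot\int\Big(\frac{|\theta|}2+\frac1k\Big)|\hat x|^2\le\frac2\pi\log\Big(1+\frac{\pi k}2\Big)\cdot3\,x^\top\Sigma x,
\]
which completes (c).
\end{proof}

\section{Proof of Proposition~\ref{prop:three}}\label{app:three}

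\begin{proof}
By Csisz\'ar's inequality, every $P(S)$ has full support. A positive PD that is feasible for $S$ equals $P(S)$ if and only if its $Q$-density $p$ has the following two properties:
\begin{itemize}
\item if $p(s)<p(s+1)$, the upper inequality at $s$ belongs to $S$ and binds;
\item if $p(s)>p(s+1)$, the lower inequality at $s$ belongs to $S$ and binds.
\end{itemize}
Necessity follows by moving a little mass between $s$ and $s+1$, which changes only $F(s)$. Sufficiency follows from~\eqref{eq:identity}, with the absolute increments of $\log p$ as multipliers. This criterion verifies the table in Section~\ref{sec:interval}, and so proves the last claim.

Let $F_j$ and $F_Q$ be the distribution functions of $P_j$ and $P_Q$. Put $Z_j=F_j-F_Q$, which vanishes at $0$ and $n$. Fix $t$ with $p_Q(t)>p_Q(t+1)$, so that $F_Q(t)=\underline F(t)$. Let $c<t$ and $d>t$ be the nearest points $s$ at which $p_Q(s)<p_Q(s+1)$, taking $c=0$ or $d=n$ if there is none on that side.

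We claim that $Z_j(t)>0$ implies $Z_j(c)>0$ or $Z_j(d)>0$. Otherwise, the leftmost maximizer $s$ of $Z_j$ on $\{c,\ldots,d\}$ is interior, and $Z_j(s)>0$. Since $Z_j(s-1)<Z_j(s)$ and $Z_j(s+1)\le Z_j(s)$,
\[
p_j(s)>p_Q(s)\ge p_Q(s+1)\ge p_j(s+1).
\]
The criterion then gives $F_j(s)=\underline F(s)\le F_Q(s)$, which contradicts $Z_j(s)>0$.

If $Z_j(c)>0$, then $P_j$ strictly violates the upper inequality at $c$, because that inequality binds at $P_Q$. This can happen for at most one $j$, and the same is true at $d$. Hence $Z_j(t)\le0$ for some $j\in\{0,1,2\}$, and the lower inequality at $t$ belongs to $S_3$.

Reversing the order of $\Omega$ shows that the upper inequality at $t$ belongs to $S_3$ whenever $p_Q(t)<p_Q(t+1)$. So $P_Q$ meets the criterion for $S_3$, and $P_3=P_Q$.
\end{proof}

\end{document}
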